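# ORACLE ESTIMATION AND BOOTSTRAP REFINEMENTS FOR HIGH-DIMENSIONAL MODELS WITH NO LINEAR INDEX

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LASSO and SCAD penalized estimation of a nonlinear model whose number of parameters, $p$, may be exponentially large relative to the sample size, $n$. The model need not have a linear index or a convex objective function. We show that these conditions can be replaced by an upper bound, $H$, on the second derivative of the objective function with respect to each parameter. In any correctly specified likelihood model with such a bound, the average log-likelihood ratio is at most about $(2H\log p/n)^{1/2}\|\theta-\theta_0\|_1$ simultaneously for all $\theta\in\mathbb R^p$, and the constant is sharp. The curvature bound is preserved when latent variables are integrated out. With $s$ non-zero parameters, SCAD has squared Hellinger error of order $s\log(np)/n$ without any identification condition. The LASSO attains the minimax rate under an identification condition. If the non-zero parameters are not too small, the global SCAD minimizer is the oracle estimator with probability $1-O(n^{-3})$, so the bootstrap inherits the asymptotic refinements of the oracle model. The dependence on $H$ cannot be improved. Under a Lipschitz condition alone, both estimators can be inconsistent for every penalty parameter once $p\ge 65n$. Examples include random-coefficients logit and probit models, dynamic discrete choice models, and nonlinear moment models.

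## 1. INTRODUCTION

The subject of this paper is the penalized extremum estimator

$$(1.1)\qquad \tilde\theta\in\arg\min_{\theta\in\Theta}\,[Q_n(\theta)+\mathcal P_\lambda(\theta)]$$

of a parameter $\theta_0\in\mathbb R^p$ when $p$ may be much larger than $n$. Here $Q_n$ is a sample objective function, such as the negative of an average log-likelihood. The penalty $\mathcal P_\lambda$ is the LASSO (Tibshirani 1996) or SCAD (Fan and Li 2001). We ask whether the theory of this estimator for linear regression extends to general nonlinear models.

Horowitz and Rafi (2024) point out that important economic models are not built on a linear combination of covariates, or linear index. For a general $Q_n$, they show that SCAD followed by thresholding selects the correct model with probability $1-o(n^{-2})$. A symmetrical bootstrap test then has the $O(n^{-2})$ error that it would have in the oracle model, in which the zero components of $\theta_0$ are known. They require $p=O(n^b)$ with $b<1$, an $\ell_1$-bounded parameter set, and a fixed number of non-zero components, each of larger order than $n^{-1/4}$.

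The restriction to $p<n$ reflects a general difficulty. The LASSO and SCAD charge little for a vector with very many tiny components. One must show that no such vector fits the data well by chance, and there are too many of them for the usual covering argument. A linear index solves the problem through the contraction inequality. Van de Geer (2013) asks whether $\lambda\asymp(\log p/n)^{1/2}$ remains appropriate in nonlinear models. She proves that it does for a fixed number of indices, but her result for general nonlinear functions excludes $p>n$.

We show that a one-sided bound on curvature is enough. Let $-nQ_n$ be any correctly specified log-likelihood, and suppose that $\partial^2Q_n/\partial\theta_j^2\le H$ for each $j$. Then with probability at least $1-\alpha$,

$$(1.2)\qquad Q_n(\theta)-Q_n(\theta_0)\ge-\left[\frac{2H\log(1+4p/\alpha)}{n}\right]^{1/2}\|\theta-\theta_0\|_1\quad\text{for all }\theta\in\mathbb R^p .$$

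This is the inequality that convexity and a bound on the score give in the normal location model, and it has the same leading constant. It requires no bound on $\theta$, no condition on mixed derivatives, and no lower bound on any derivative. The one-sidedness matters because integrating out a latent variable can destroy convexity but preserves an upper bound on curvature. Therefore, $H$ can be computed from the complete-data likelihood.

Stronger forms of (1.2) give optimal rates of convergence and an exact oracle property. They also give the refinements of Horowitz and Rafi (2024) when $\log p=o(n)$ and the non-zero components are as small as a multiple of $[\log(np)/n]^{1/2}$. No thresholding is needed. Conversely, we construct a likelihood with bounded scores in which both estimators fail for every $\lambda$. Thus, for likelihood models with $p\gg n$, the answer to van de Geer's question is yes under a curvature bound and no under her Lipschitz condition alone.

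Our method is most closely related to that of Barron, Huang, Li, and Luo (2008) and Chatterjee and Barron (2014). They combine the code-length bound of Barron and Cover (1991) with random discretization, a device due to Maurey. For $\ell_1$-penalized log-linear and Gaussian graphical models, they obtain risk bounds of the slower order $\|\theta_0\|_1(\log p/n)^{1/2}$. We use both ideas. We center the discretization at $\theta_0$, which leads to fast rates, and we use a conditional discretization to obtain the oracle property. Miyaguchi and Yamanishi (2019) give related regret bounds for smooth logarithmic losses. Lemma B.1 below is a coordinatewise form of Lemma 3.1 of González, Guzmán, and Paquette (2024). Liu, Ye, and Lee (2019) use coordinatewise smoothness to obtain slower rates for general losses with a sufficiently concave penalty.

Among other related results, Städler, Bühlmann, and van de Geer (2010) treat mixtures of regressions on a bounded parameter set. Belloni et al. (2018); Mei, Bai, and Montanari (2018); and Beyhum and Portier (2022) treat nonconvex problems with $p>n$ and verify their uniform convergence conditions through index structure. Zhang and Zhang (2012) study global minimizers with concave penalties in linear regression. Fan, Xue, and Zou (2014) and Loh and Wainwright (2017) obtain oracle properties under convexity or restricted strong convexity. Penalizing the number of non-zero parameters gives optimal rates in great generality (Barron, Birgé, and Massart 1999), because that penalty excludes dense vectors. To our knowledge, the present results are the first to give the LASSO and SCAD optimal sparse rates in general nonconvex likelihood models with $p\gg n$ without assuming an index or a uniform inequality.

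Section 2 states the results, Section 3 gives examples, and Section 4 concludes. Appendix A lists the assumptions, and Appendix B contains the proofs.

## 2. THE ESTIMATOR AND ITS PROPERTIES

Section 2.1 gives notation, and Section 2.2 gives the main inequality. Sections 2.3 and 2.4 apply it to estimation and inference. Section 2.5 shows that the curvature bound is needed.

### 2.1 *Notation*

The function $Q_n$ is real valued on $\mathbb R^p$, and $\theta_0\in\Theta\subset\mathbb R^p$. All quantities may depend on $n$. Let $A=\{j:\theta_{0j}\ne0\}$ and $s=|A|$. Let $\theta_A$ be the subvector of $\theta$ indexed by $A$. An oracle estimator is a minimizer of $Q_n$ over $\Theta^O=\{\theta\in\Theta:\theta_j=0\text{ for }j\notin A\}$.

The penalty is $\mathcal P_\lambda(\theta)=\sum_jP_\lambda(|\theta_j|)$. For the LASSO, $P_\lambda(v)=\lambda v$. For SCAD, $P_\lambda(0)=0$ and

$$P_\lambda'(v)=\lambda I(v\le\lambda)+\frac{(a\lambda-v)_+}{a-1}I(v>\lambda),\qquad a>2.$$

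The SCAD function is concave and non-decreasing, so it is subadditive. It satisfies

$$(2.1)\qquad \min(\lambda v,\lambda^2)\le P_\lambda(v)\le\min[\lambda v,(a+1)\lambda^2/2],$$

and it equals $(a+1)\lambda^2/2$ for $v\ge a\lambda$.

A *perturbation* is a random vector $U\in\mathbb R^p$ that takes finitely many values and whose components, in some fixed order, are martingale differences. Let $E_U$ denote expectation over $U$ with the data held fixed. Call $\theta$ *$H$-regular* if

$$E_UQ_n(\theta+U)\le Q_n(\theta)+(H/2)E_U\|U\|_2^2\quad\text{for every perturbation }U.$$

If $\partial^2Q_n/\partial\theta_j^2\le H$ everywhere for each $j$, then every $\theta$ is $H$-regular (Lemma B.1).

Assumption 1 in Appendix A is an exponential inequality at a single value of $\theta$. It involves constants $\eta$ and $K$ and a pseudo-metric $d$. It holds automatically for a correctly specified likelihood with $\eta=K=1$ and $d=0$. With independent observations, it also holds with $\eta=1/2$, $K=1$, and $d$ equal to the Hellinger distance. Define

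$$\delta_n=\left[\frac{\log(8Kn^5p)}{\eta n}\right]^{1/2}.$$

### 2.2 *A Uniform Lower Bound on the Objective Function*

**Theorem 2.1**: Let assumptions 1 and 2(i) hold. Let $\kappa>0$, $t\ge0$, and $L=\log(1+2p/\kappa)$. Each of the following inequalities holds simultaneously for all $H$-regular $\theta\in\mathbb R^p$ with probability at least $1-K(e^\kappa-1)e^{-t}$:

$$(2.2)\qquad Q_n(\theta)-Q_n(\theta_0)\ge-\left(\frac{2HL}{\eta n}\right)^{1/2}\|\theta-\theta_0\|_1-\frac t{\eta n},$$

$$(2.3)\qquad Q_n(\theta)-Q_n(\theta_0)\ge\frac12d(\theta,\theta_0)^2-2\left(\frac{HL}{\eta n}\right)^{1/2}\|\theta-\theta_0\|_1-\frac t{\eta n}.$$

If assumption 4(i) also holds, then with probability at least $1-n^{-3}$, every $H$-regular $\theta\in\Theta$ satisfies

$$(2.4)\qquad Q_n(\theta)-Q_n(\theta_0)\ge\frac12d(\theta,\theta_0)^2-2\sum_{j=1}^p\min\left(H^{1/2}\delta_n|\theta_j-\theta_{0j}|,\ \delta_n^2\right).\quad\blacksquare$$

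Inequality (1.2) is (2.2) with $\eta=K=1$, $\kappa=\alpha/2$, and $t=0$. Its constant cannot be reduced. For a sample from $N(\theta_0,I_p)$ with mean $\bar Y$, we have $H=1$ and, as $p\to\infty$,

$$\sup_{\theta\ne\theta_0}\frac{Q_n(\theta_0)-Q_n(\theta)}{\|\theta-\theta_0\|_1}=\|\bar Y-\theta_0\|_\infty=[1+o_p(1)]\left(\frac{2\log p}n\right)^{1/2}.$$

Each summand in (2.4) is linear near zero and constant far from zero. This is the shape of the SCAD penalty.

### 2.3 *Rates of Convergence and Small Parameters*

**Theorem 2.2**: Let assumptions 1, 2, and 4(i) hold. Use the SCAD penalty with $\lambda\ge4H^{1/2}\delta_n$. With probability at least $1-n^{-3}$,

$$d(\tilde\theta,\theta_0)^2+\mathcal P_\lambda(\tilde\theta-\theta_0)\le4\sum_{j=1}^p\min\left[\lambda|\theta_{0j}|,\ (a+1)\lambda^2/2\right].\quad\blacksquare$$

In a likelihood model with the smallest permitted $\lambda$, the squared Hellinger error is $O[Hs\log(np)/n]$. The information matrix may be singular, and $\theta_0$ need not be identified.

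Exact sparsity is not needed either. Suppose that $H$ is bounded, $o[n^{1/2}/\log(np)]$ components of $\theta_0$ are large, and the rest have $\ell_1$ norm $o\{[\log(np)]^{-1/2}\}$. Then $d(\tilde\theta,\theta_0)=o_p(n^{-1/4})$. This is the rate that debiasing methods usually require of a first-stage estimator.

The next theorem permits $\Theta=\mathbb R^p$.

**Theorem 2.3**: Let assumptions 1–3 hold. Use the LASSO penalty with $\lambda\ge4[H\log(1+2p/s)/(\eta n)]^{1/2}$. Let $u>0$, and suppose that $4\lambda\|\theta_0\|_1+2(s+u)/(\eta n)<\rho$. With probability at least $1-Ke^{-u}$,

$$d(\tilde\theta,\theta_0)^2+2\lambda\|\tilde\theta-\theta_0\|_1\le\frac{16s\lambda^2}\rho+\frac{4(s+u)}{\eta n}.\quad\blacksquare$$

Let $H$, $\eta$, $K$, and $\rho$ be fixed, and use the smallest permitted $\lambda$. The bound is then of order $s\log(1+2p/s)/n$, which is the minimax order in the normal location model (Donoho et al. 1992). If $\|\theta_0\|_2$ is bounded, the side condition holds once $n$ exceeds a constant multiple of $s\log(1+2p/s)$. If $s$ is unknown, it can be replaced by 1 in the formula for $\lambda$.

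### 2.4 *The Oracle Property and the Bootstrap*

Inference proceeds in three steps.

Step 1: Compute $\tilde\theta$ from (1.1) with the SCAD penalty, and set $\hat A=\{j:\tilde\theta_j\ne0\}$.

Step 2: Estimate the model that contains only the parameters in $\hat A$, without a penalty. Compute a test statistic $T$.

Step 3: Compute a bootstrap critical value $\hat c_\alpha$ for $T$, holding $\hat A$ fixed.

Let $T^O$ and $\hat c_\alpha^O$ be the results of Steps 2 and 3 with $A$ in place of $\hat A$.

**Theorem 2.4**: Let assumptions 1–4 hold. Suppose that

$$\lambda\ge4(sH)^{1/2}\delta_n,\qquad (a+2)s\lambda^2\le\rho,\qquad \min_{j\in A}|\theta_{0j}|\ge\lambda\left[a+\left(\frac{a+2}\rho\right)^{1/2}\right].$$

With probability at least $1-2n^{-3}$, $\hat A=A$ and $\tilde\theta$ is an oracle estimator. In addition,

$$(2.5)\qquad \left|P(T>\hat c_\alpha)-P(T^O>\hat c^O_\alpha)\right|\le2n^{-3}.\quad\blacksquare$$

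Let $s$, $H$, $\eta$, $K$, and $\rho$ be fixed. The conditions can then be met if $\log p=o(n)$ and the non-zero components exceed a constant multiple of $[\log(np)/n]^{1/2}$. Components of order $(\log p/n)^{1/2}$ are needed for correct selection even in the normal location model.

Suppose that the oracle test has an error of $O(n^{-2})$ in its rejection probability. This holds for a symmetrical $t$ test in a fixed oracle model under the conditions of Hall (1992), and Horowitz and Rafi (2024) also assume it. By (2.5), the feasible test and the corresponding confidence interval have errors of $O(n^{-2})$.

### 2.5 *Necessity of the Curvature Bound*

One might expect $H$ to be replaceable by the Fisher information or by a bound on the scores. The next theorem shows that it is not.

**Theorem 2.5**: There is an absolute constant $C_0$ with the following property. Let $p\ge65n$ and $C_0(\log p/n)^{1/2}\le\sigma\le1$. Set

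$$\Theta=\Big\{\theta:0\le\theta_1\le1,\ \sum_{j\ge2}|\theta_j|\le1/\sigma\Big\},\qquad\theta_0=(10^{-4}\sigma,0,\dots,0)'.$$

There is a family of positive densities $f(\cdot,\theta)$, smooth in $\theta\in\mathbb R^p$, such that:

(i) Everywhere, $|\partial\log f/\partial\theta_j|\le C_0$ and $|\partial^2\log f/\partial\theta_j^2|\le H\equiv C_0\sigma^2n/\log(p/n)$. The parameter is identified, the model is a regular exponential family near $\theta_0$, and assumption 3 holds for the Hellinger distance with $\rho=1/25$.

(ii) In a random sample of size $n$, the following event has probability at least $1-3/p$: for every $\lambda\ge0$, every LASSO or SCAD penalized maximum likelihood estimator has $\tilde\theta_1=0$. $\blacksquare$

The omitted parameter is a constant multiple of $[H\log(p/n)/n]^{1/2}$. Therefore, the order $(H\log p/n)^{1/2}$ in Theorems 2.2–2.4 cannot be improved when $s=1$ and $p\ge n^2$, even with a data-dependent $\lambda$.

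When $\sigma=1$, the parameter set is $\ell_1$-bounded, the log-likelihood is Lipschitz in the $\ell_1$ norm, and $\theta_{01}$ is a fixed constant. The estimators are nonetheless inconsistent, with or without thresholding. Thus, results that rest only on the Lipschitz conditions of van de Geer (2013) or Horowitz and Rafi (2024) cannot be extended to $p\ge65n$.

## 3. EXAMPLES

Let $Y_1,\dots,Y_n$ be independent with positive densities $f_i(y,\theta_0)$. Covariates may be held fixed or included in $Y_i$. Define

$$Q_n(\theta)=-\frac1n\sum_{i=1}^n\log f_i(Y_i,\theta),\qquad d(\theta,\theta')^2=\frac1n\sum_{i=1}^n\int\left[f_i(y,\theta)^{1/2}-f_i(y,\theta')^{1/2}\right]^2dy,$$

where $dy$ denotes the dominating measure. Suppose that

$$f_i(y,\theta)=\int\exp[-g_i(y,\varepsilon,\theta)]\,\mu_i(d\varepsilon),$$

where $\varepsilon$ is a latent variable of any dimension. A model with no latent variable is the case in which $\mu_i$ is a point mass. Let $E_\theta$ denote expectation when $(Y_i,\varepsilon)$ has density $\exp[-g_i(\cdot,\cdot,\theta)]$.

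**Proposition 3.1**: Assumption 1 holds with $\eta=1/2$ and $K=1$. Suppose that $\partial^2g_i/\partial\theta_j^2\le G_{ij}(y,\varepsilon)$ for all $\theta$, where $G_{ij}\ge0$. Then:

(i) Assumption 2(i) holds if $n^{-1}\sum_iE_\theta G_{ij}\le H$ for all $j$ and $\theta$.

(ii) A point $\theta$ is $H$-regular if $n^{-1}\sum_iE_\theta(G_{ij}\mid Y_i)\le H$ for all $j$. $\blacksquare$

In particular, assumptions 1 and 2 hold whenever the complete-data second derivatives are at most $H$.

**Example 1: Random-coefficients logit and probit.** Each individual makes $T$ choices among $J\ge2$ alternatives whose attributes lie in $[-1,1]$. Given $\varepsilon\sim N(0,I)$, the choices follow a logit model with coefficient vector $\beta+C\varepsilon$. The parameter $\theta$ consists of $\beta$ and the free elements of $C$, and $0\in\Theta$.

The second derivative of $g_i$ with respect to a component of $\beta$ is a sum of $T$ variances of attributes, so it is at most $T$. With respect to $C_{kl}$, it is at most $T\varepsilon_l^2$. Both bounds have mean $T$. By Jensen's inequality and $e^{-g_i}\le1$,

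$$E_\theta(\varepsilon_l^2\mid Y_i)\le4\log E_\theta\big(e^{\varepsilon_l^2/4}\mid Y_i\big)\le4\log\frac{2^{1/2}}{f_i(Y_i,\theta)}.$$

The sample average of the right-hand side is $2\log2+4Q_n(\theta)$. Also, $Q_n(\tilde\theta)\le Q_n(0)=T\log J$. Therefore, assumptions 1 and 2 hold with

$$H=6T^2\log J.$$

The same argument applies to binary probit because $(-\log\Phi)''\le1$. Theorem 2.2 thus applies to these models with no restriction on the covariates other than boundedness. Choice probabilities need not be bounded away from zero.

**Example 2: Dynamic logit.** Consider the model of Rust (1987), observed for $T$ periods. There are finitely many states $x$ and actions $y$. The transition probabilities and the discount factor $\gamma<1$ are known. Flow utility is $\theta'z_i(x,y)$ with $\|z_i\|_\infty\le1$. Choice probabilities are $\exp[v(x,y)-V(x)]$, where

$$V(x)=\log\sum_ye^{v(x,y)},\qquad v(x,y)=\theta'z_i(x,y)+\gamma E[V(x')\mid x,y].$$

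Let dots denote derivatives with respect to $\theta_j$. Then $\dot V=E(\dot v\mid x)$, so $|\dot v|\le(1-\gamma)^{-1}$. In addition,

$$\ddot V=\operatorname{Var}(\dot v\mid x)+E(\ddot v\mid x),\qquad\ddot v=\gamma E[\ddot V(x')\mid x,y].$$

It follows that $0\le\ddot V\le(1-\gamma)^{-3}$ and $\ddot v\ge0$. Assumptions 1 and 2 hold with $H=T(1-\gamma)^{-3}$, whatever the numbers of states and actions. By Proposition 3.1, the same $H$ applies if some states are unobserved. It also applies if there are unobserved types with their own coefficients and multinomial logit shares.

**Example 3: Many nonlinear moment conditions.** Let $X_1,\dots,X_n$ be a random sample, and let $Em(X,\theta_0)=0$, where $m$ has $q$ components. Suppose that each component, and its first two derivatives with respect to each $\theta_j$, are bounded by 1 in absolute value. Let $\bar m(\theta)$ and $m_\infty(\theta)$ be the sample and population means. With $r=\max(2,2\log q)$, set

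$$Q_n(\theta)=\|\bar m(\theta)\|_r^2,\qquad d(\theta,\theta')^2=\tfrac12\|m_\infty(\theta)-m_\infty(\theta')\|_r^2.$$

Let $Z=\bar m-m_\infty$. Then

$$Q_n(\theta)-Q_n(\theta_0)-d(\theta,\theta_0)^2\ge-\|Z(\theta)\|_r^2-\|Z(\theta_0)\|_r^2.$$

We have $\|x\|_r^2\le e\|x\|_\infty^2$, and Hoeffding's lemma gives $E\exp(nZ_l^2/4)\le2^{1/2}$ for each component. Therefore, assumption 1 holds with $\eta=1/22$ and $K=3q$.

The first and second derivatives of $\|x\|_r^2$ in direction $w$ are at most $2\|x\|_r\|w\|_r$ and $2(r-1)\|w\|_r^2$. The chain rule and Lemma B.1, applied to $Q_n$ and to $d(\theta,\cdot)^2$, give assumption 2 with $H=2er$. With $s$ and $\rho$ fixed, Theorem 2.4 permits $r\log(npq)=o(n)$. Step 2 may use any GMM estimator of the selected model. We do not claim that the rates in this example are optimal.

## 4. CONCLUSIONS

Optimal rates for the LASSO and SCAD do not depend on a linear index or on convexity. An exponential inequality at each parameter value and an upper bound on curvature along each coordinate can replace them. A likelihood satisfies the first condition automatically, and a latent variable model inherits the second from its complete-data form. The resulting theory extends bootstrap refinements to models with exponentially many parameters, and the curvature bound cannot be dropped.

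The results have three limitations. They concern global minimizers and do not show that a particular algorithm finds one. The curvature bound excludes convex kinks, such as that of the quantile loss. Finally, the refinements require the non-zero parameters to be separated from zero, so they are not uniform over $\Theta$.

# APPENDIX A

This appendix states and discusses the assumptions.

**Assumption 1**: There are constants $0<\eta\le1\le K$ and a non-stochastic pseudo-metric $d$ on $\mathbb R^p$ such that for each $\theta\in\mathbb R^p$,

$$E\exp\left\{-\eta n\left[Q_n(\theta)-Q_n(\theta_0)-d(\theta,\theta_0)^2\right]\right\}\le K.$$

**Assumption 2**: There is a constant $H>0$ such that: (i) $E_Ud(\theta,\theta+U)^2\le(H/2)E_U\|U\|_2^2$ for every $\theta$ and every perturbation $U$. (ii) With probability 1, $\tilde\theta$ exists and is $H$-regular.

**Assumption 3**: $s\ge1$, and there is a $\rho>0$ such that $d(\theta,\theta_0)^2\ge\rho\min(\|\theta_A-\theta_{0A}\|_2^2,1)$ for all $\theta\in\Theta$.

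**Assumption 4**: (i) $\Theta\subset[-n,n]^p$ and $1\le H\le n$. (ii) If $\theta\in\Theta$, then the vector obtained by setting its components outside $A$ to zero is in $\Theta$.

Assumption 1 contains no supremum over $\theta$. It takes the place of the uniform inequality in assumption 3(i) of Horowitz and Rafi (2024). With $\eta=K=1$ and $d=0$, it says that a likelihood ratio has mean at most 1, which does not require independent observations. If assumption 2(ii) fails with some probability, that probability is added to the error probabilities in Theorems 2.2–2.4.

Assumption 3 corresponds to their assumption 3(iv). It requires identification of only the non-zero components. In Example 1, it presupposes a normalization that identifies the non-zero elements of $C$. Assumption 4 is used only for SCAD. It holds for rectangles and $\ell_1$ balls centered at zero, within the stated bounds.

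# APPENDIX B

Section B.1 proves Theorem 2.1. Sections B.2–B.4 prove Theorems 2.2–2.5, and Section B.5 proves Proposition 3.1.

## B.1 PROOF OF THEOREM 2.1

**Lemma B.1**: Let $\varphi(\theta)-H_j\theta_j^2/2$ be concave in $\theta_j$ for each $j$. Then for every perturbation $U$,

$$E_U\varphi(\theta+U)\le\varphi(\theta)+\tfrac12\sum_jH_jE_UU_j^2.$$

*Proof*: Add the components of $U$ to $\theta$ one at a time in their martingale order. Given the earlier components, $U_j$ has mean zero. By Jensen's inequality, adding it increases the expected value of $\varphi$ by at most $H_jE_UU_j^2/2$. Q.E.D.

Given non-stochastic steps $h_1,\dots,h_p>0$, define the grid points

$$\theta^m=\theta_0+(h_1m_1,\dots,h_pm_p)',\qquad m\in\mathbb Z^p.$$

**Lemma B.2**: Let assumption 1 hold. Let $c:\mathbb Z\to[0,\infty]$ satisfy $c(0)=0$ and $\sum_{i\ne0}e^{-c(i)}\le\kappa/p$. Write $c(m)=\sum_jc(m_j)$. For $t\ge0$, with probability at least $1-K(e^\kappa-1)e^{-t}$,

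$$(\mathrm B.1)\qquad Q_n(\theta^m)-Q_n(\theta_0)\ge d(\theta^m,\theta_0)^2-\frac{c(m)+t}{\eta n}\quad\text{for all }m\in\mathbb Z^p.$$

*Proof*: The inequality is trivial for $m=0$. For $m\ne0$, Markov's inequality shows that it fails with probability at most $Ke^{-c(m)-t}$. Moreover,

$$\sum_{m\ne0}e^{-c(m)}\le(1+\kappa/p)^p-1\le e^\kappa-1.\quad\text{Q.E.D.}$$

We pass from the grid to other points by random rounding. Given $\theta$, let $\Delta=\theta-\theta_0$. Let $M_1,\dots,M_p$ be independent. Each $M_j$ takes the values $\lfloor\Delta_j/h_j\rfloor$ and $\lceil\Delta_j/h_j\rceil$ and has mean $\Delta_j/h_j$. Set $\pi_j=\min(1,|\Delta_j|/h_j)$. The two values of $M_j$ never have opposite signs, so

$$(\mathrm B.2)\qquad E_U|M_j|=|\Delta_j|/h_j,\qquad P_U(M_j\ne0)=\pi_j,\qquad E_U(h_jM_j-\Delta_j)^2\le h_j^2\pi_j.$$

*Proof of Theorem 2.1*: Take all steps equal to $h$, and suppose that (B.1) holds. This event does not depend on $\theta$. Let $\theta$ be $H$-regular. Then $U=\theta^M-\theta$ is a perturbation. Let $W=E_U\|U\|_2^2$. Averaging (B.1) over $M$ and using regularity gives

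$$(\mathrm B.3)\qquad Q_n(\theta)-Q_n(\theta_0)\ge E_Ud(\theta^M,\theta_0)^2-\frac H2W-\frac{E_Uc(M)+t}{\eta n}.$$

By the triangle inequality and assumption 2(i),

$$(\mathrm B.4)\qquad E_Ud(\theta^M,\theta_0)^2\ge\tfrac12d(\theta,\theta_0)^2-E_Ud(\theta,\theta^M)^2\ge\tfrac12d(\theta,\theta_0)^2-\tfrac H2W.$$

*Equations (2.2) and (2.3)*: Let $c(i)=L|i|$. Then $\sum_{i\ne0}e^{-c(i)}=2/(e^L-1)=\kappa/p$. By (B.2), $W\le h\|\Delta\|_1$ and $E_Uc(M)=L\|\Delta\|_1/h$. To obtain (2.2), drop the first term on the right-hand side of (B.3) and take $h=[2L/(\eta nH)]^{1/2}$. To obtain (2.3), use (B.4) and take $h=[L/(\eta nH)]^{1/2}$.

*Equation (2.4)*: Take $h=\delta_n/H^{1/2}$. Assumption 4(i) gives $h\ge1/n$ and $|\Delta_j|\le2n$, so $|M_j|\le2n^2$. Let

$$(\mathrm B.5)\qquad c(i)=\log(8Kn^5p)\ \text{ if }0<|i|\le2n^2,\qquad c(i)=\infty\ \text{ if }|i|>2n^2.$$

Lemma B.2 applies with $\kappa=1/(2Kn^3)$ and $t=0$. Its error probability is at most $2K\kappa=n^{-3}$. By (B.2),

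$$HW\le\delta_n^2\sum_j\pi_j,\qquad\frac{E_Uc(M)}{\eta n}=\delta_n^2\sum_j\pi_j.$$

Substituting these relations and (B.4) into (B.3) gives (2.4). Q.E.D.

## B.2 PROOFS OF THEOREMS 2.2 AND 2.3

Given Theorem 2.1, these proofs follow the usual argument (Bühlmann and van de Geer 2011). In this section and the next, $\Delta=\tilde\theta-\theta_0$ and $\tilde d=d(\tilde\theta,\theta_0)$. By the definition of $\tilde\theta$,

$$(\mathrm B.6)\qquad Q_n(\tilde\theta)-Q_n(\theta_0)+\mathcal P_\lambda(\tilde\theta)-\mathcal P_\lambda(\theta_0)\le0.$$

*Proof of Theorem 2.2*: By (2.1), $\lambda\ge4H^{1/2}\delta_n$, and $H\ge1$,

$$(\mathrm B.7)\qquad 2\min(H^{1/2}\delta_nv,\delta_n^2)\le P_\lambda(v)/2\quad\text{for }v\ge0.$$

Subadditivity gives $\mathcal P_\lambda(\tilde\theta)\ge\mathcal P_\lambda(\Delta)-\mathcal P_\lambda(\theta_0)$. Combining this with (2.4), (B.6), and (B.7) yields

$$\tfrac12\tilde d^2+\tfrac12\mathcal P_\lambda(\Delta)\le2\mathcal P_\lambda(\theta_0).$$

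Now apply the upper bound in (2.1). Q.E.D.

*Proof of Theorem 2.3*: Use (2.3) with $\kappa=s$ and $t=s+u$. The coefficient of $\|\Delta\|_1$ there is at most $\lambda/2$ in absolute value. The triangle inequality gives

$$\|\tilde\theta\|_1-\|\theta_0\|_1\ge\|\Delta\|_1-2\min(\|\theta_0\|_1,\|\Delta_A\|_1).$$

Therefore, (B.6) implies

$$\tilde d^2+\lambda\|\Delta\|_1\le4\lambda\min(\|\theta_0\|_1,\|\Delta_A\|_1)+\frac{2(s+u)}{\eta n}.$$

The right-hand side is less than $\rho$, so assumption 3 gives $\|\Delta_A\|_1\le(s/\rho)^{1/2}\tilde d$. Hence $4\lambda\|\Delta_A\|_1\le\tilde d^2/2+8s\lambda^2/\rho$. Substitute this into the last display and rearrange. Q.E.D.

## B.3 PROOF OF THEOREM 2.4

Let $h=\delta_n/H^{1/2}$. Define a second grid by $h_j=h$ for $j\in A$ and $h_j=s^{1/2}h$ for $j\notin A$. We work on the event that (2.4) holds and that (B.1) holds for the second grid with (B.5) and $t=0$. This event has probability at least $1-2n^{-3}$.

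*Step 1: The components in $A$ are large.* Let $r$ be the number of $j\in A$ with $|\tilde\theta_j|<a\lambda$. In (2.4), the terms with $j\in A$ total at most $2s\delta_n^2\le\lambda^2/8$. By (B.7), each other term is dominated by the corresponding penalty in (B.6). Therefore,

$$\tilde d^2/2\le\lambda^2/8+r(a+1)\lambda^2/2.$$

If $r\ge1$, then $\tilde d^2<r(a+2)\lambda^2\le\rho$. Assumption 3 then gives $\|\Delta_A\|_2^2<r(a+2)\lambda^2/\rho$. However, each of the $r$ components has $\Delta_j^2>(a+2)\lambda^2/\rho$. This is a contradiction, so $r=0$.

*Step 2: The other components are zero.* Let $\theta'$ equal $\tilde\theta$ on $A$ and zero elsewhere. Define

$$Q^*=\min[Q_n(\theta'),Q_n(\theta_0)],\qquad N=\sum_{j\notin A}\min\left(1,\frac{|\tilde\theta_j|}{s^{1/2}h}\right).$$

By Step 1, the penalty on the components in $A$ is the same for $\tilde\theta$, $\theta'$, and $\theta_0$. All three points are in $\Theta$. The optimality of $\tilde\theta$, (2.1), and $\lambda\ge4(sH)^{1/2}\delta_n$ give

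$$(\mathrm B.8)\qquad Q_n(\tilde\theta)\le Q^*-\sum_{j\notin A}P_\lambda(|\tilde\theta_j|)\le Q^*-4s\delta_n^2N.$$

Let $M$ be the random rounding of $\tilde\theta$ to the second grid. As before, $|M_j|\le2n^2$. Let $\mathcal E$ be the event that $M_j\ne0$ for some $j\notin A$. By (B.2), $P_U(\mathcal E)\le N$. Define

$$\tilde\theta+U=\begin{cases}\theta^M&\text{if }\mathcal E\text{ occurs},\\ \theta'&\text{otherwise.}\end{cases}$$

Thus, the components in $A$ are rounded only when $\mathcal E$ occurs. For $j\notin A$, $U_j=h_jM_j-\Delta_j$. For $j\in A$, $U_j=(h_jM_j-\Delta_j)I(\mathcal E)$. Listing the components outside $A$ first shows that $U$ is a perturbation. Moreover,

$$E_U\|U\|_2^2\le sh^2N+sh^2P_U(\mathcal E)\le2sh^2N.$$

If $\mathcal E$ does not occur, then $Q_n(\tilde\theta+U)\ge Q^*$. If it does occur, (B.1) gives

$$Q_n(\tilde\theta+U)\ge Q^*-\delta_n^2\Big[s+\sum_{j\notin A}I(M_j\ne0)\Big].$$

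Therefore, $E_UQ_n(\tilde\theta+U)\ge Q^*-(s+1)\delta_n^2N$. Because $\tilde\theta$ is $H$-regular,

$$Q_n(\tilde\theta)\ge Q^*-(s+1)\delta_n^2N-Hsh^2N\ge Q^*-3s\delta_n^2N.$$

Comparison with (B.8) gives $N=0$. Hence $\hat A=A$.

*Step 3: Conclusion.* Every $\theta\in\Theta^O$ satisfies $\mathcal P_\lambda(\theta)\le s(a+1)\lambda^2/2=\mathcal P_\lambda(\tilde\theta)$. Therefore, $Q_n(\tilde\theta)\le Q_n(\theta)$, and $\tilde\theta$ is an oracle estimator. When $\hat A=A$, the feasible and oracle tests coincide if they use the same bootstrap draws. This proves (2.5). Q.E.D.

## B.4 PROOF OF THEOREM 2.5

We attach an independent random sign to each of exponentially many separated points, so that one point fits the sample by chance. Feldman (2016) uses this device for Lipschitz convex losses, following Shalev-Shwartz et al. (2009). Write $\theta=(\theta_1,w)$.

*Separated points.* Let

$$b=\lfloor(p-1)/n\rfloor\ge64,\qquad k=\left\lceil\frac{4n\log2}{\log(b/4)}\right\rceil\le n.$$

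We have $\log(b/4)\ge\frac13\log(p/n)$ and $\log p\le n$. Therefore,

$$(\mathrm B.9)\qquad n/\log p\le k\le10n/\log(p/n).$$

Let $\mathcal V$ be a maximal subset of $\{1,\dots,b\}^k$ whose elements differ pairwise in more than $k/2$ places. A Hamming ball of radius $k/2$ has at most $2^kb^{k/2}$ points, so $|\mathcal V|\ge(b/4)^{k/2}\ge4^n$. Divide the first $kb$ components of $w$ into $k$ blocks of length $b$. For $v\in\mathcal V$, let $w^v$ equal $1/(\sigma k)$ in position $v_l$ of block $l$ for $l=1,\dots,k$, and zero elsewhere. Then $\|w^v\|_1=1/\sigma$.

*The model.* Let $\psi(x)=x^2/(1+x^2)$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1/10,\infty)$. Define

$$D_v(w)=\frac1k\sum_j\psi[\sigma k(w_j-w_j^v)],\qquad B_v(w)=\phi[D_v(w)],$$

$$u_v(\theta)=\frac14\left(1-\frac\sigma{100}\sin\theta_1\right)B_v(w).$$

If $v\ne v'$, then $w^v$ and $w^{v'}$ differ by $1/(\sigma k)$ in more than $k$ components. Because $\psi(1/2)=1/5$, we have $D_v+D_{v'}>1/5$ everywhere. Hence the functions $B_v$ have disjoint supports. They vanish near $w=0$ because $D_v(0)=1/2$.

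An observation is $(Y,\xi)\in\{-1,1\}^p\times\{-1,1\}^{\mathcal V}$. Its density with respect to the uniform distribution is

$$f(y,\xi,\theta)=\prod_{j=1}^p\frac{e^{\theta_jy_j}}{\cosh\theta_j}\prod_{v\in\mathcal V}\frac{e^{u_v(\theta)\xi_v}}{\cosh u_v(\theta)}.$$

*Part (i).* The first and second derivatives of $B_v$ with respect to $w_j$ are bounded by absolute multiples of $\sigma$ and $\sigma^2k$. The derivative bounds in (i) follow from disjointness of the supports, (B.9), and $\sigma^2n\ge\log p$. The distribution of $Y$ identifies $\theta$, and the second product equals 1 near $\theta_0$. The Hellinger distance is at least the total variation distance between the distributions of $Y_1$. On $\Theta$, the latter is

$$|\tanh\theta_1-\tanh\theta_{01}|/2\ge|\theta_1-\theta_{01}|/5.$$

*Part (ii).* Let bars denote sample means, and let $\epsilon=10^{-4}$. Under $\theta_0$, the $\xi_v$ are independent fair signs. The probability that no $v$ has $\bar\xi_v=1$ is at most

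$$(1-2^{-n})^{4^n}\le\exp(-2^n)\le1/p.$$

If $C_0$ is large, Hoeffding's inequality gives $\|\bar Y-EY\|_\infty\le\epsilon\sigma$ with probability at least $1-2/p$. Suppose that this inequality holds and that $\bar\xi_{v^*}=1$. Then $\bar Y_1\le2\epsilon\sigma=\sigma/5000$.

Write

$$Q_n(\theta)=\log\cosh\theta_1-\theta_1\bar Y_1+R(w)-\Gamma(\theta),$$

where

$$R(w)=\sum_{j\ge2}(\log\cosh\theta_j-\theta_j\bar Y_j),\qquad\Gamma(\theta)=\sum_v[\bar\xi_vu_v(\theta)-\log\cosh u_v(\theta)].$$

Let $(\tilde\theta_1,\tilde w)$ minimize the penalized objective. At $(x,\tilde w)$ with $0<x\le1$, the derivative of that objective with respect to $\theta_1$ is

$$(\mathrm B.10)\qquad \tanh x+P_\lambda'(x)-\bar Y_1+\frac{\sigma\cos x}{400}\sum_vB_v(\tilde w)\left[\bar\xi_v-\tanh u_v(x,\tilde w)\right].$$

It suffices to show that (B.10) is positive for all such $x$.

Suppose first that $\lambda>\sigma/20$. If $x\le\lambda$, then $P_\lambda'(x)=\lambda$. Otherwise, $\tanh x\ge x/2>\lambda/2$. The last term of (B.10) is at least $-\sigma/200$. Thus, (B.10) is at least $\sigma/40-\sigma/5000-\sigma/200>0$.

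Now suppose that $\lambda\le\sigma/20$. On $\Theta$, $R\ge-\epsilon$. By (B.9), if $C_0$ is large,

$$R(w^{v^*})\le\frac1{2\sigma^2k}+\epsilon\le0.01.$$

The penalty on $w^{v^*}$ is at most $\lambda/\sigma\le0.05$. In addition, $\Gamma(\tilde\theta_1,w^{v^*})\ge0.99/4-1/32>0.21$. Comparing the minimizer with $(\tilde\theta_1,w^{v^*})$ gives

$$\Gamma(\tilde\theta)\ge0.21-0.05-0.01-\epsilon>1/8.$$

Therefore, exactly one $v$ has $B_v(\tilde w)>0$, and it satisfies $\bar\xi_vB_v(\tilde w)\ge1/2$. We have $B_v\tanh u_v\le1/4$ and $\cos x\ge1/2$. Hence (B.10) is at least $\sigma/3200-\sigma/5000>0$. Q.E.D.

## B.5 PROOF OF PROPOSITION 3.1

Let $d_i^2$ be the $i$'th integral in the definition of $d(\theta,\theta_0)^2$. Then

$$E[f_i(Y_i,\theta)/f_i(Y_i,\theta_0)]^{1/2}=1-d_i^2/2\le\exp(-d_i^2/2).$$

Multiplying over $i$ gives assumption 1.

Let $U$ be a perturbation, and set $S=\frac12\sum_jG_{ij}(y,\varepsilon)E_UU_j^2$. Hölder's inequality, Lemma B.1, and Jensen's inequality give, in turn,

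$$\begin{aligned}E_U\log f_i(y,\theta+U)&\ge\log\int\exp[-E_Ug_i(y,\varepsilon,\theta+U)]\,\mu_i(d\varepsilon)\\&\ge\log f_i(y,\theta)+\log E_\theta(e^{-S}\mid Y_i=y)\\&\ge\log f_i(y,\theta)-E_\theta(S\mid Y_i=y).\end{aligned}$$

This is a form of the inequality behind the EM algorithm (Dempster, Laird, and Rubin 1977). Setting $y=Y_i$ and averaging over $i$ proves (ii).

Integrating instead with respect to $f_i(y,\theta)$ shows that the Kullback–Leibler divergence from $f_i(\cdot,\theta)$ to $f_i(\cdot,\theta+U)$ has $E_U$-mean at most $E_\theta S$. The squared Hellinger distance does not exceed this divergence. Averaging over $i$ proves (i). Q.E.D.
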